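# Inverting joint Shapley values: what they determine at each order

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Shapley values extend Shapley's value from single features to sets of at most $k$ out of $n$ features. We ask how much of a game they determine, and whether they determine the Shapley values that they extend. We answer both questions for every $n$ and $k$. For $k<n$, every table of numbers is the table of joint Shapley values of some game. For $k\ge n-1$, the table determines the game up to multiples of a single explicit game. Shapley's value can be recovered from the table if and only if $k\in\{1,n-1,n\}$. At every other order, any table is compatible with any Shapley values having the same total.

## 1 Introduction

A *game* on agents $N=\{1,\ldots,n\}$, with $n\ge2$, is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. We write $s=|S|$ and $t=|T|$. Shapley (1953) divides the worth $v(N)$ by giving agent $i$

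$$\psi_i(v)=\sum_{S\subseteq N\setminus i}\frac{s!\,(n-s-1)!}{n!}\,[v(S\cup i)-v(S)].\tag{1}$$

In *explainable AI*, the agents are features, and $v(S)$ is the change in a model's expected prediction when the features in $S$ become known.

Harris, Pymar and Rowat (2022) extend Shapley's axioms to coalitions. Given an *order of explanation* $k$, their axioms assign a unique *joint Shapley value* to each coalition of at most $k$ agents. We call this list of numbers the game's *table*. Raising $k$ lengthens the table, but also changes the entries already in it. What, then, does the table determine? Can an analyst who holds it at least recover the ordinary Shapley values?

For *interaction indices*, the answers are known. At full order, the Shapley interaction index is an invertible transform of the game (Grabisch et al., 2000). The Shapley-Taylor index (Sundararajan et al., 2020) and the indices of Bordt and von Luxburg (2023) become its Möbius transform. At every order, these last two return $\psi$ when each entry is split equally among its members. This relies on their vanishing on coalitions that contain a null agent, which joint Shapley values do not do.

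We show that joint Shapley values behave differently on both counts. No order determines the game, but the two highest orders lose exactly one dimension. Shapley's value is determined at order $1$, is lost at every order from $2$ to $n-2$, and returns at order $n-1$.

To illustrate, compare a model that fires whenever some feature is present with one in which each present feature triggers it independently with probability $1/2$. Once scaled to have $v(N)=1$, the two games agree on all $2^n-1$ joint Shapley values of order $n$. We prove that multiples of their difference are the only games invisible at that order.

The closest earlier work is by Marichal and Mathonet (2014). They treat the Banzhaf influence indices which, like joint Shapley values, average a coalition's marginal contributions (Marichal et al., 2007). They show that the unweighted index has rank $2^{n-1}$, while generic weighted versions determine the game. Their argument uses product weights and an explicit orthonormal basis. Joint Shapley weights are defined by a recursion and do not have product form.

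Kleinberg and Weiss (1985) studied the kernel of Shapley's value by decomposing games under permutations of the agents (see also Hernández-Lamoneda et al., 2007). We use that decomposition. Fried (2026) computes the information held collectively by all interaction indices up to a given order. There the weights may vary, which reduces the problem to ranks of inclusion matrices. Here they are fixed, and the work lies in excluding accidental cancellation for every pair $(n,k)$.

Section 2 sets up the problem. Section 3 states the results and the steps that lead to them. Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 The inverse problem

Fix $k\in\{1,\ldots,n\}$. Binomial coefficients outside their usual range are zero, and $\wedge$ and $\vee$ denote minimum and maximum. Let

$$D_m=\sum_{i=1}^k\binom mi$$

count the non-empty subsets of an $m$-set with at most $k$ members. By Theorem 1 of Harris et al. (2022), the joint Shapley values are

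$$\phi^J_T(v)=\sum_{S\subseteq N\setminus T}q_s\,[v(S\cup T)-v(S)],\qquad 1\le t\le k,\tag{2}$$

where $q_s=z_s/D_n$ and

$$z_0=1,\qquad z_rD_{n-r}=\sum_{i=1}^{k\wedge r}\binom ri z_{r-i}\quad(1\le r\le n-1).\tag{3}$$

They sum to $v(N)$, and equal $\psi$ when $k=1$.

A *table of order $k$* is any real vector $(x_T)_{1\le t\le k}$. Let $\Phi_k$ be the linear map from a game to its table of joint Shapley values. It commutes with permutations of $N$.

Orders $n-1$ and $n$ carry the same information. Recursion (3) is the same for both, so their entries for $T\ne N$ are proportional. The additional entry at order $n$ is $v(N)/(2^n-1)$, and $v(N)$ is the total of the table of order $n-1$. Hence $\ker\Phi_{n-1}=\ker\Phi_n$.

## 3 What joint Shapley values determine

Our first result gives the rank of $\Phi_k$ at every order.

**Theorem 1.** *For each $k\le n-1$, every table of order $k$ is the table of some game. Thus $\dim\ker\Phi_k=\sum_{t>k}\binom nt$. For $k\in\{n-1,n\}$, two games have the same table if and only if they differ by a multiple of*

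$$w(S)=2^{n-s}-1\quad(S\neq\varnothing),\qquad w(\varnothing)=0.$$

Consequently, the only restriction on tables of order $n$ is $\sum_Tx_T=(2^n-1)x_N$. Such a table, together with any single worth $v(S)$ with $\varnothing\ne S\ne N$, determines the game.

Our second result says when Shapley's value can be recovered.

**Theorem 2.** *The table $\Phi_k(v)$ determines $\psi(v)$ if and only if $k\in\{1,n-1,n\}$. If $2\le k\le n-2$, then for every table $x$ of order $k$ and every $y\in\mathbb R^n$ with $\sum_iy_i=\sum_Tx_T$, some game $v$ has $\Phi_k(v)=x$ and $\psi(v)=y$.*

A lower order can supply the dimension that the highest order misses:

**Corollary 1.** *For $n\ge4$, the tables of orders $n-2$ and $n$ together determine the game. For $n\le3$, the tables of all orders together do not.*

Saari and Sieberg (2001) showed how freely the rankings given by different power indices can disagree. Theorem 2 gives an analogue that holds even for monotone, convex (that is, supermodular) games:

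**Corollary 2.** *Let $2\le k\le n-2$. Choose a strict ranking of the agents and, separately for each $t\le k$, a strict ranking of the coalitions of size $t$. There is a monotone convex game in which Shapley's value gives the first ranking and the joint Shapley values give all the others.*

We now set out the steps of the proofs, taking $k\le n-1$. For $0\le j\le n/2$, define

$$h_j(S)=\prod_{l=1}^j\big(\mathbf 1_{2l-1\in S}-\mathbf 1_{2l\in S}\big),\qquad h_0=1.$$

It is a classical fact that these functions generate all tables:

**Lemma 1** (see Filmus, 2016). *Every real function on the $t$-element subsets of $N$ is a linear combination of the functions $T\mapsto h_j(\sigma(T))$, where $\sigma$ is a permutation of $N$ and $0\le j\le t\wedge(n-t)$.*

We may therefore treat each $j$ separately. A maximum principle handles $j=0$:

**Proposition 1.** *Every table whose entries depend only on $t$ is the table of some game.*

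For $j\ge1$, the map $\Phi_k$ reduces to a small matrix:

**Lemma 2.** *Let $j\ge1$ and $v(S)=h_j(S)p_s$ for real numbers $p_s$. If $h_j(T)=0$ then $\phi^J_T(v)=0$. Otherwise*

$$D_n\,\phi^J_T(v)=h_j(T)\Big(p_t+\sum_{r=j}^{n-j}B^{(j)}_{tr}p_r\Big),$$

*where*

$$B^{(j)}_{tr}=\mathbf 1_{t<r}\binom{n-t-j}{r-t}z_{r-t}-(-1)^j\binom{n-t-j}{r-j}z_r.\tag{4}$$

*If $j=1$, then $\psi(v)=\frac{p_1+\cdots+p_{n-1}}{n-1}\,(1,-1,0,\ldots,0)$.*

Write $B_{tr}=B^{(1)}_{tr}$, defined by (4) for all $1\le t,r\le n-1$. Comparing binomial coefficients gives $|B^{(j)}_{tr}|\le B_{tr}$, so a single estimate covers every $j\ge1$.

We use weighted diagonal dominance (cf. Taussky, 1949). Entries of $B$ can be exponentially large in $n$, so the choice of weights matters. We take the left Perron vector that appears in the proof of Proposition 1:

$$\omega_r=\sum_{i=1}^r\binom ni.$$

**Proposition 2.** *For $1\le r\le k\le n-1$, we have $\sum_{t=1}^k\omega_tB_{tr}\le\omega_r$.*

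To add Shapley's value to the system, we need the corresponding estimates after subtracting the first column of $I+B$ from the others:

**Proposition 3.** *Let $2\le k\le n-2$ and $\tilde B_{tr}=B_{tr}-z_1-\mathbf 1_{t=1}$. Then*

1. $\sum_{t=1}^k\omega_t|\tilde B_{tr}|<\omega_r$ *for* $2\le r\le k$;
2. $\sum_{t=2}^k\omega_t|\tilde B_{t,n-1}|<\omega_1\tilde B_{1,n-1}$.

Propositions 1 and 2 yield Theorem 1. Proposition 3 then yields Theorem 2.

## 4 Examples

### 4.1 Game theoretical

For $n=3$, the game $w$ gives worths $3,1,0$ to coalitions of sizes $1,2,3$. The three monotone games below differ by multiples of $w$, so they have the same joint Shapley values at every order. The Shapley-Taylor index $\phi^{ST}$ separates them. All entries are for $k=3$.

| game | worths by size | $\phi^J_i$ | $\phi^J_{\{i,j\}}$ | $\phi^J_N$ | $\phi^{ST}_{\{i,j\}}$ |
|---|---|---|---|---|---|
| additive | $6,12,18$ | $20/7$ | $16/7$ | $18/7$ | $0$ |
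| no agent is useful alone | $0,10,18$ | $20/7$ | $16/7$ | $18/7$ | $10$ |
| any agent nearly suffices | $15,15,18$ | $20/7$ | $16/7$ | $18/7$ | $-15$ |

Shapley's value is first lost at $n=4$, $k=2$. Here $(q_0,\ldots,q_3)=(18,3,8,33)/180$. By Lemma 2, the game $v(S)=h_1(S)p_s$ has a zero table exactly when

$$21p_1+22p_2+41p_3=0,\qquad 3p_1+26p_2+3p_3=0.$$

Take $(p_1,p_2,p_3)=(50,-3,-24)$. All ten joint Shapley values vanish, but $\psi(v)=(\tfrac{23}3,-\tfrac{23}3,0,0)$.

Now add to $v$ the additive game with individual worths $(53,56,54,55)$. The sum is monotone and has the same table as the additive game. Its joint Shapley values rank agent 1 last and agent 2 first. Its Shapley values, $(60\tfrac23,48\tfrac13,54,55)$, rank agent 1 first and agent 2 last.

### 4.2 The AI/ML attribution problem

Harris et al. (2022) explain a model $f$ at an instance $\boldsymbol x$ through a game $v_{\boldsymbol x}$. The worth $v_{\boldsymbol x}(S)$ is the mean prediction when the features in $S$ are held at $\boldsymbol x$ and the rest are drawn uniformly, less the overall mean.

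Every game arises in this way. Write $v(S)=\sum_{\varnothing\ne R\subseteq S}d_R$, and define a model on $\{0,1\}^n$ by

$$f(\boldsymbol b)=\sum_{R\ne\varnothing}d_R\prod_{i\in R}(2b_i-1).$$

At $\boldsymbol x=(1,\ldots,1)$, the product averages to $1$ if $R\subseteq S$ and to $0$ otherwise, so $v_{\boldsymbol x}=v$. Both theorems therefore hold for local explanations. In particular, with four or more features, a model can have non-zero Shapley values at an instance where every feature and every pair has joint Shapley value zero at order $2$.

## 5 Conclusions

Below full order, no entry of a table of joint Shapley values is redundant. At the two highest orders, the table determines the game up to one explicit direction. At intermediate orders, it determines nothing about the Shapley values except their sum, so an analyst who wants both must compute both.

These results concern exact recovery of unrestricted games. We have not studied the conditioning of the inverse, nor whether order $k<n$ identifies games whose interactions involve at most $k$ agents.

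## 6 Ethics statement

The work is theoretical and involves no data.

## 7 Reproducibility statement

The appendices contain complete proofs. None relies on computer calculation.

## A Arrival order identities

Let agents arrive in blocks. When $m$ agents remain, the next block is uniform among the $D_m$ admissible subsets of them. Harris et al. (2022, Appendix A) show that, for disjoint $S$ and $T$ with $1\le t\le k$, the weight $q_s$ is the probability that $T$ arrives as a block when exactly $S$ is present.

For any non-empty $T$, exactly one block is the first to meet $T$. Therefore

$$\sum_{s=0}^{n-t}\binom{n-t}s q_s\,(D_{n-s}-D_{n-s-t})=1.\tag{5}$$

Now let $k\le n-1$. For $1\le r,i\le k$, define

$$\beta_r(i)=\sum_{s=(r-i+1)\vee1}^{r}\binom{n-i}s z_s.$$

Exactly one block takes the number of agents present from at most $r$ to more than $r$. This is the first block with probability $(D_n-\omega_r)/D_n$. It is a later block of size $i$ with probability $\binom ni\beta_r(i)/D_n$. Hence

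$$\sum_{i=1}^k\binom ni\beta_r(i)=\omega_r.\tag{6}$$

Taking $r=1$ gives

$$n=z_1\sum_{i=1}^k\binom ni(n-i)\ \ge\ z_1\sum_{i=1}^k\binom ni(k+1-i)=z_1\sum_{t=1}^k\omega_t,\tag{7}$$

with strict inequality if $k\le n-2$.

**Lemma 3.** *For $2\le s\le k$,*

$$\frac{z_s}{z_{s-1}}\ge\frac{D_{n-s+1}+s}{D_{n-s}}>1.\tag{8}$$

*Further, $\beta_r(1)\ge\cdots\ge\beta_r(k)>0$ for each $1\le r\le k$.*

*Proof.* By (3),

$$z_sD_{n-s}=\sum_{l=0}^{s-1}\binom slz_l\ge\sum_{l=0}^{s-2}\binom{s-1}lz_l+sz_{s-1}=(D_{n-s+1}+s)z_{s-1}.$$

For the second statement, let $i<k$. If $i\ge r$, then $\beta_r(i)$ and $\beta_r(i+1)$ have the same range of summation, and we compare them term by term. If $i<r$, then $\beta_r(i+1)$ has the additional term $\binom{n-i-1}{r-i}z_{r-i}$. By Pascal's rule, the term $s=r-i+1$ is larger in $\beta_r(i)$ than in $\beta_r(i+1)$ by $\binom{n-i-1}{r-i}z_{r-i+1}$. This covers the additional term, by (8). Finally, $\beta_r(k)\ge(n-k)z_1>0$. ∎

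## B Proofs

**Proof of Proposition 1.** For $0\le r\le k$, let $u_r(S)=\mathbf 1_{s>r}$. By (2),

$$D_n\phi_T^J(u_0)=1,\qquad D_n\phi^J_T(u_r)=\mathbf 1_{t>r}+\beta_r(t)\quad(1\le r\le k).$$

We show that these vectors, indexed by $t$, span $\mathbb R^k$. Suppose that $c$ is orthogonal to them all, and put $C_r=c_1+\cdots+c_r$. Then $C_k=0$ and $C_r=\sum_tc_t\beta_r(t)$ for $1\le r\le k$.

Set $\mu_{rt}=\beta_r(t)-\beta_r(t+1)$ for $t<k$, and $\mu_{rk}=\beta_r(k)$. Summing by parts, here and in (6), gives

$$C_r=\sum_{t=1}^k\mu_{rt}C_t,\qquad\omega_r=\sum_{t=1}^k\mu_{rt}\omega_t.$$

By Lemma 3, $\mu_{rt}\ge0$ and $\mu_{rk}>0$. Let $M=\max_t|C_t|/\omega_t$ be attained at $r$. As $C_k=0$, we obtain $M\omega_r\le M(\omega_r-\mu_{rk}\omega_k)$. Hence $M=0$ and $c=0$. ∎

**Proof of Lemma 2.** Swapping $2l-1$ and $2l$, for any $l\le j$, negates $v$. If $h_j(T)=0$, one of these swaps fixes $T$, so $\phi^J_T(v)=0$.

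Otherwise, $T$ contains exactly one member of each of the $j$ pairs. Call the other members the partners. For $S\subseteq N\setminus T$:

- $h_j(S\cup T)$ equals $h_j(T)$ if $S$ contains no partner, and is zero otherwise;
- $h_j(S)$ equals $(-1)^jh_j(T)$ if $S$ contains every partner, and is zero otherwise.

There are $\binom{n-t-j}s$ sets of size $s$ of the first kind and $\binom{n-t-j}{s-j}$ of the second. Substituting in (2) gives (4), with $S=\varnothing$ supplying the term $p_t$.

For $j=1$, the swap shows that $\psi_2=-\psi_1$ and that $\psi_i=0$ for $i\ge3$. By the same count in (1), the coefficient of $p_r$ in $\psi_1$ is

$$\binom{n-2}{r-1}\frac{(r-1)!\,(n-r)!+r!\,(n-r-1)!}{n!}=\frac1{n-1}.\qquad∎$$

**Proof of Proposition 2.** As $B_{t1}=z_1$, the case $r=1$ is (7). Fix $r\ge2$, and put

$$m=n-r,\qquad a_t=\binom{n-t-1}{m-1}z_{r-t}\quad(1\le t<r),\qquad A_i=\sum_{t=i}^{r-1}a_t.$$

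Summing (4) gives $\sum_{t=i}^{n-1}B_{tr}=A_i+\binom{n-i}rz_r$. For $1\le i\le k$, define

$$g_i=\beta_r(i)-\sum_{t=i}^{n-1}B_{tr}=\sum_{s=(r-i+1)\vee1}^{r-1}\binom{n-i}sz_s-A_i.\tag{9}$$

By (6),

$$\omega_r-\sum_{t=1}^k\omega_tB_{tr}=\sum_{i=1}^k\binom ni\Big(\beta_r(i)-\sum_{t=i}^kB_{tr}\Big)\ge\sum_{i=1}^k\binom nig_i=:G.$$

It suffices to prove that $G\ge0$.

*Step 1: only $g_1$ is negative.* For $1\le t\le r-2$ and $s=r-t$,

$$\frac{a_t}{a_{t+1}}=\frac{s+m-1}s\cdot\frac{z_s}{z_{s-1}}\ge2.\tag{10}$$

Indeed, both factors are at least $1$. If $s<m$, the first is at least $2$. If $s\ge m$, then $n-s\le r\le k$, so that $D_{n-s}=2^{n-s}-1$ and $D_{n-s+1}\ge2^{n-s+1}-2$. The second factor is then at least $2$, by (8).

By (10), $a_{i-1}-A_i$ is non-increasing on $2\le i\le r$, and its last value is $a_{r-1}$. The term $s=r-i+1$ in (9) equals $a_{i-1}$. Thus

$$g_i\ge a_{i-1}-A_i>0\qquad(2\le i\le r).\tag{11}$$

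For $i>r$ we have $A_i=0$, so $g_i\ge0$.

*Step 2: the other terms offset $g_1$.* We have $g_1=-a_1-A_2$ and $g_2=a_1-A_2$. If $r=2$, then $n\ge3$ and $G\ge\big(\binom n2-n\big)a_1\ge0$.

Let $r\ge3$. Then

$$g_3=a_2-A_3+\binom{n-3}{r-1}z_{r-1}\ge\frac{m-1}{n-2}\,a_1.$$

Put $\theta=A_2/a_1$, so that $\theta\le2a_2/a_1\le1$ by (10). The first three terms of $G$ have a non-negative sum provided that

$$(n-1)(m+2-3\theta)\ge6(1+\theta).\tag{12}$$

This holds in each of the following cases.

- If $m\ge2$ and $r=3$, then $n\ge5$ and $\theta=a_2/a_1\le1/2$.
- If $m\ge3$ and $r\ge4$, then $n\ge7$ and $\theta\le1$.
- If $m=2$ and $r\ge4$, then $n\ge6$ and $k\ge4$. By (8) and (10), $a_1/a_2\ge\frac{n-2}{n-3}\cdot\frac{n+12}7\ge3$, where the last step is $n^2-11n+39\ge0$. So $\theta\le2/3$.
- If $m=1$, then (8) and (10) give $a_1/a_2\ge(n+5)/3$. For $n\ge7$, this yields $\theta\le1/2$.

There remains $m=1$ with $n\in\{4,5,6\}$. By (11), $G\ge\sum_{t<r}\big(\binom n{t+1}-\omega_t\big)a_t$. For these three values of $n$, the right-hand side is

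$$2a_1-6a_2,\qquad5a_1-5a_2-20a_3,\qquad9a_1-a_2-26a_3-50a_4.$$

Each is non-negative, by $a_1\ge(n+5)a_2/3$ and (10). ∎

**Proof of Proposition 3.** *Part 1.* We keep the notation of the previous proof. If $\tilde B_{1r}\ge0$, then Proposition 2 and the strict form of (7) give

$$\sum_{t=1}^k\omega_t|\tilde B_{tr}|\le\sum_{t=1}^k\omega_tB_{tr}+z_1\sum_{t=1}^k\omega_t-n<\omega_r.$$

Suppose instead that $\tilde B_{1r}<0$. We first show that $r\le m$. If $r>m$, then $n-2\ge2m-1$, and so

$$\binom{n-2}{r-1}=\binom{n-2}{m-1}\ge\binom{2m-1}{m}=\sum_{l=1}^m\binom ml\binom{m-1}{m-l}\ge D_m.$$

By (3), $z_r\ge1/D_m$. Hence $B_{1r}=\binom{n-2}{r-1}(z_{r-1}+z_r)\ge z_1+1$, a contradiction.

As $r\le m$, we have $B_{tr}\ge z_r>z_1$ for $t\le m$, and $B_{tr}=0$ for $t>m$. Fix $2\le i\le k$. The number of $t\in\{i,\ldots,n-1\}$ with $B_{tr}=0$ is $\nu=(r-1)\wedge(n-i)$, and $t=n-1$ is among them.

We claim that $g_i\ge(2\nu-1)z_1$. If $i\ge r$, then

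$$g_i=\sum_{s=1}^{r-1}\binom{n-i}sz_s\ge(2^\nu-1)z_1\ge(2\nu-1)z_1.$$

If $i<r$, then (11) and the monotonicity of $a_{i-1}-A_i$ give

$$g_i\ge a_{r-2}-a_{r-1}=\binom{m+1}2z_2-mz_1\ge\binom m2z_1\ge(2m-3)z_1.$$

This proves the claim, since $\nu\le m-1$.

As $k\le n-2$, the claim and (9) give

$$\sum_{t=i}^k|\tilde B_{tr}|\le\sum_{t=i}^{n-2}|B_{tr}-z_1|=\sum_{t=i}^{n-1}(B_{tr}-z_1)+(2\nu-1)z_1\le\beta_r(i)-(n-i)z_1.\tag{13}$$

For $i=1$, note that $|\tilde B_{1r}|=1+z_1-B_{1r}<1-z_1$. Adding (13) with $i=2$, and using $\beta_r(2)\le\beta_r(1)$, gives

$$\sum_{t=1}^k|\tilde B_{tr}|<\beta_r(1)-(n-1)z_1+1.$$

Multiply the inequality for each $i$ by $\binom ni$, and sum over $1\le i\le k$. By (6) and (7), we obtain $\sum_t\omega_t|\tilde B_{tr}|<\omega_r-n+n=\omega_r$.

*Part 2.* By (4) and (3),

$$B_{t,n-1}=z_{n-1-t}+\mathbf 1_{t=1}z_{n-1}\quad(t\le k),\qquad z_{n-1}=\sum_{t=1}^k\binom{n-1}tz_{n-1-t}.$$

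Put $e_t=(n-t)\binom nt-\omega_t$. Bounding $|\tilde B_{t,n-1}|$ by $z_{n-1-t}+z_1$ for $t\ge2$, we find

$$n\tilde B_{1,n-1}-\sum_{t=2}^k\omega_t|\tilde B_{t,n-1}|\ \ge\ \sum_{t=2}^ke_tz_{n-1-t}+\Big[n^2z_{n-2}-n-z_1\sum_{t=1}^k\omega_t\Big].\tag{14}$$

We first show that the sum involving $e_t$ is non-negative. Let $t_0=1\vee(n-2-k)$. If $2\le t\le k\wedge t_0$, then $t<n/2$, so $\omega_t\le t\binom nt$ and $e_t\ge0$.

If $t_0<t\le k$, then $1\le n-1-t\le k$. By Lemma 3, $z_{n-1-t}$ is positive and decreasing in $t$ on this range. By summation by parts, it is enough to check that, for $t_0<u\le k$,

$$\sum_{t=t_0+1}^ue_t=(n-1-u)\omega_u-(n-1-t_0)\omega_{t_0}\ge0.$$

Here $t_0<u\le n-1-t_0$. Thus $u(n-1-u)\ge t_0(n-1-t_0)$. Also $\omega_u/u\ge\omega_{t_0}/t_0$, because $\binom ni$ is at most $\binom n{t_0}$ for $i\le t_0$ and at least $\binom n{t_0}$ for $t_0\le i\le u$. Multiplying these two inequalities gives the one required.

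It remains to show that the bracket in (14) is positive. Let $P=3\binom n2q_{n-2}$ be the probability that, at some time, exactly two agents are still to arrive. Then

$$n^2z_{n-2}=\frac{2nD_nP}{3(n-1)}.$$

Consider the first block that leaves at most two agents, and condition on the number $l\ge3$ remaining before it. There are $\binom l2$ admissible blocks that leave two, and at most $l+1$ that leave fewer. Hence $P\ge3/7$. If $k=2$, then $l\in\{3,4\}$, with conditional probabilities $1/2$ and $1$, so $P\ge1/2$.

- If $k\ge3$ and $n\ge6$, then $D_n\ge n(n^2+5)/6\ge7(n-1)$. So $n^2z_{n-2}\ge2n$, which suffices by (7).
- If $k=3$ and $n=5$, then $z_3=167/294$, and again $n^2z_{n-2}\ge2n$.
- If $k=2$, then $n+z_1(\omega_1+\omega_2)=\frac{n^2+3}{n-1}$, while $n^2z_{n-2}\ge\frac{n^2(n+1)}{6(n-1)}$. This suffices for $n\ge6$. For $n=5$ we have $z_3=3/10$ and $15/2>7$. For $n=4$ we have $z_2=4/9$ and $64/9>19/3$. ∎

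**Proof of Theorem 1.** Let $k\le n-1$ and $1\le j\le k\wedge(n/2)$. We claim that the square matrix $I+B^{(j)}$, indexed by $j\le t,r\le k\wedge(n-j)$, is invertible.

Suppose that $c\ne0$ is a left null vector. Extend it by zero to $\{1,\ldots,k\}$, and let $M=\max_t|c_t|/\omega_t>0$ be attained at $r$. We have $|c_1|<M\omega_1$. For $j\ge2$ this holds because $c_1=0$. For $j=1$, the first column and (7) give

$$(1+z_1)|c_1|\le z_1\sum_{t=2}^k|c_t|\le M\omega_1.$$

As $B_{1r}>0$, Proposition 2 now gives the contradiction

$$M\omega_r=|c_r|\le\sum_{t=1}^k|c_t|B_{tr}<M\sum_{t=1}^k\omega_tB_{tr}\le M\omega_r.$$

By the claim and Lemma 2, the image of $\Phi_k$ contains every table that equals $h_j$ on coalitions of one size and is zero elsewhere. Proposition 1 gives the same for $j=0$. The image is invariant under permutations, so by Lemma 1 it contains every table.

In particular, $\ker\Phi_n=\ker\Phi_{n-1}$ has dimension one. At order $n$ we have $D_m=2^m-1$, so $w(S)=D_{n-s}-D_n\mathbf 1_{S=\varnothing}$. By (5),

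$$\phi^J_T(w)=q_0D_n-\sum_{s=0}^{n-t}\binom{n-t}sq_s(D_{n-s}-D_{n-s-t})=0.$$

Thus $w$ spans the kernel. ∎

**Proof of Theorem 2.** *If:* At order $1$, the table is $\psi$. At orders $n-1$ and $n$, the table determines the game up to a multiple of $w$. As $w$ is symmetric and $w(N)=0$, we have $\psi(w)=0$.

*Only if:* Let $2\le k\le n-2$. We claim that some game $v^*(S)=h_1(S)p_s$ has a zero table and $p_1+\cdots+p_{n-1}\ne0$.

If not, then by Lemma 2 the vector $(1,\ldots,1)$ is a linear combination of the first $k$ rows of $I+B$. That is, some $c\in\mathbb R^k$, necessarily non-zero, satisfies

$$\mathbf 1_{r\le k}\,c_r+\sum_{t=1}^kc_tB_{tr}=1\qquad(1\le r\le n-1).$$

Subtracting the equation for $r=1$ from the others gives

$$c_r=-\sum_{t=1}^kc_t\tilde B_{tr}\quad(2\le r\le k),\qquad c_1\tilde B_{1,n-1}=-\sum_{t=2}^kc_t\tilde B_{t,n-1}.$$

Choose $r$ to maximise $|c_r|/\omega_r$. If $r\ge2$, the first equation contradicts part 1 of Proposition 3. If $r=1$, the second contradicts part 2. This proves the claim.

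After scaling, $\psi(v^*)=(1,-1,0,\ldots,0)$. Linear combinations of permuted copies of $v^*$ therefore have zero tables and realise every vector of Shapley values with sum zero.

Given $x$ and $y$ as in the theorem, use Theorem 1 to choose a game $v$ with table $x$. Then $y-\psi(v)$ has sum zero, and adding a suitable combination to $v$ gives the required game. ∎

**Proof of Corollary 1.** For $n\le3$, every order lies in $\{1,n-1,n\}$, so all tables of $w$ vanish.

For $n\ge4$, it suffices to show that $\Phi_{n-2}(w)\ne0$. At order $n-2$, we have $D_{n-1}=2^{n-1}-2$ and $D_{n-s}-D_{n-s-1}=2^{n-1-s}-\mathbf 1_{s=1}$ for $s\ge1$. Hence (5), with $t=1$, gives

$$\sum_{s=1}^{n-1}\binom{n-1}sz_s2^{n-1-s}=D_{n-1}+(n-1)z_1.$$

Substituting in (2), and using $z_1=1/D_{n-1}$, we obtain

$$D_n\phi^J_i(w)=2^{n-1}-1-D_{n-1}-(n-1)z_1=1-\frac{n-1}{2^{n-1}-2}>0.\qquad∎$$

**Proof of Corollary 2.** Choose a table $x$ and a vector $y$ with the required rankings, adding a constant to $y$ so that their totals agree. Theorem 2 gives a game $v$ that realises both.

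As in Fried (2026), we perturb the game $S\mapsto s^2$. Its first and second differences are strictly positive, so $S\mapsto s^2+\varepsilon v(S)$ is monotone and convex for small $\varepsilon>0$. The unperturbed game is symmetric, so it affects none of the rankings. ∎
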